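# Sharp Constants for Neural Net Approximation on Convex Domains

Claude

*Autonomous unpublished manuscript*

Let $D\subset\mathbf R^d$, $d\ge2$, be bounded, open and convex, and let $V$ be the closed absolutely convex hull in $L_2(D)$ of the indicators of half-spaces. Let $\rho_n$ be the worst error with which $V$ is approximated by linear combinations of $n$ such indicators, with unrestricted coefficients. We prove that $n^{1/2+1/(2d)}\rho_n$ tends to a positive limit, and that bounded coefficients come arbitrarily close to this limit. The metric entropy of $V$ also has exact asymptotics. Both constants are determined by the distribution of the affine shapes of the sections of $D$. For $d=2$ they depend only on the area of $D$.

## 1

Let $D$ be a bounded open convex subset of $\mathbf R^d$, $d\ge2$, and let $\sigma$ be the unit step function. A *step* is a function $\sigma_\omega(X)=\sigma(\omega'\cdot X+\omega_0)$, $\omega=(\omega',\omega_0)\in S^{d-1}\times\mathbf R$. A *net* is a finite linear combination of steps, and its *mass* is the sum of the absolute values of the coefficients. Barron's class $V=V_D$ is the closure in $L_2(D)$ of the nets of mass $\le1$. We put

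$$\rho_n(D):=\sup_{f\in V}\inf_g\|f-g\|_{L_2(D)},\qquad \alpha:=\frac12+\frac1{2d},$$

where $g$ runs over the nets with at most $n$ terms. If $g$ must also have mass $\le M$, we write $\rho_n^M(D)$. Let $e_n(K)$ be the least radius of $2^n$ balls that cover a set $K$, and let $e_n(D):=e_n(V_D)$.

Improving Barron's estimate [2], Makovoz [8] proved that $\rho_n^1\le Cn^{-\alpha}$. He showed that the exponent is best possible for $d=2$ and bounded mass, and asked about unrestricted coefficients. Siegel and Xu [14] extended this optimality to all $d$ and proved that $e_n\asymp n^{-\alpha}$. Counting arguments like those of Maiorov and Meir [7] allow unrestricted coefficients but lose a logarithm. In all these results $D$ can be replaced by a cube or a ball, and its shape disappears into unspecified constants. (For weighted classes the boundary does play a role [15].)

We ask whether there is a sharp constant, and which features of $D$ determine it. For example, is a disk harder than a triangle of the same area? We show that the sharp constant exists in every dimension, and that in the plane

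$$\rho_n(D)\sim\kappa\,|D|^{1/2}\,n^{-3/4}$$

with one and the same $\kappa>0$ for all convex $D$. Sharp constants of $n$-term approximation are known for orthogonal systems (see [9]). For $V$, as far as we know, even their existence has not been proved for any $d\ge2$.

As in Zador's theorem on quantization (see [5]), we copy a good solution for one value of $n$ many times. Steps are not local, so we cut up the space of hyperplanes instead of $D$. We move the resulting cells by affine maps to a second domain $D'$, approximate there, and bring the approximant back cell by cell. The main difficulty is that a net may contain huge parts which cancel on $D'$ but no longer cancel once it is cut.

The theorems are stated in §2. In §3 and §4 we treat the high and the low frequencies of a net that has been cut. The cells are constructed and reassembled in §5.

Constants $C_0$ depend only on $D$ and $D'$. Constants $C,c$ may also depend on data already fixed, but not on the large parameters $n,k,\Lambda$ or on the functions being approximated. The symbols $O$ and $o$ are uniform in the same sense. Unmarked norms of functions are $L_2$ norms, and $\|\cdot\|_{\rm Lip}$ includes the supremum norm.

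## 2

We write points of $\mathbf R^d$ as $(x,y)$, $x\in\mathbf R^{d-1}$, and identify $z=(a,b)\in\mathbf R^d$ with the hyperplane $y=a\cdot x+b$. Let

$$J_D(z):=\{x:(x,a\cdot x+b)\in D\},\qquad \Omega_D:=\{z:J_D(z)\ne\emptyset\}.$$

A *shape* is an affine equivalence class of convex bodies in $\mathbf R^{d-1}$. The shapes form a compact metrizable space $\mathcal C$. Let $m_D$ be the image of the measure $|J_D(z)|^{d+1}dz$ under the map that sends $z\in\Omega_D$ to the shape of $J_D(z)$. We have $|J_D(z)|^{d+1}dz=|D\cap H|^{d+1}dH$, where $dH$ is the motion-invariant measure on hyperplanes. In particular, $m_D$ is finite.

THEOREM 1. *The limits*

$$\kappa(D):=\lim_{n\to\infty}n^\alpha\rho_n(D),\qquad h(D):=\lim_{n\to\infty}n^\alpha e_n(D)$$

*exist and are positive and finite. Moreover,*

$$\lim_{M\to\infty}\limsup_{n\to\infty}n^\alpha\rho_n^M(D)=\kappa(D).$$

*If $m_D=m_{D'}$, then $\kappa(D)=\kappa(D')$ and $h(D)=h(D')$.*

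COROLLARY. *There are absolute constants $\kappa,h>0$ such that for every bounded open convex $D\subset\mathbf R^2$,*

$$\rho_n(D)\sim\kappa|D|^{1/2}n^{-3/4},\qquad H_\varepsilon(V_D)\sim\big(h|D|^{1/2}/\varepsilon\big)^{4/3},$$

*where $H_\varepsilon$ is the $\varepsilon$-entropy in $L_2(D)$.*

*Proof.* For $d=2$ there is only one shape. The map $(x_1,x_2,a,b)\mapsto(x_1,ax_1+b,x_2,ax_2+b)$ has Jacobian $|x_1-x_2|$. This gives Crofton's formula $|D|^2=\frac13\int|J_D(z)|^3dz$, so the area determines $m_D$. The power of $|D|$ follows by dilation. ∎

Theorem 1 rests on the following comparison.

THEOREM 2. *Let $m_D=m_{D'}$ and let $\eta>0$ be small. For every $n\ge n_0(\eta)$ there is an $M$ such that*

$$\limsup_{N\to\infty}N^\alpha\rho_N^M(D)\le n^\alpha\rho_n(D')+C_0\eta,\tag{1}$$

$$\limsup_{N\to\infty}N^\alpha e_N(D)\le n^\alpha e_n(D')+C_0\eta.\tag{2}$$

Take the lower limit in $n$, let $\eta\to0$, and use $\rho_N\le\rho_N^M$. The choice $D'=D$ gives the existence of the limits and the statement about $\rho_n^M$. Exchanging $D$ and $D'$ gives the last statement of Theorem 1. Finiteness and $h(D)>0$ follow from [8, 14]. We prove $\kappa(D)>0$ in §4.

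To discard small remainders we need two known facts. For a set $K$ in a Hilbert space, let $K^c$ be its closed absolutely convex hull. Let $\varepsilon_n(K)$ be the infimum of the $\varepsilon$ for which $n$ sets of diameter $\le\varepsilon$ cover $K$.

(A) (Makovoz [8, Theorem 1].) The distance from any $f\in K^c$ to the combinations of $4n$ elements of $K$ with mass $\le1$ is at most $2\varepsilon_n(K)n^{-1/2}$.

(B) (Carl [3].) If $K$ lies in the ball of radius $A$ about $0$ and $\varepsilon_n(K)\le An^{-1/(2d)}$ for all $n$, then $e_n(K^c)\le C_0An^{-\alpha}$.

Call $K$ *$(P,v)$-small* if it is a union of at most $P$ sets $K_l$ of the following kind. Each $K_l$ is the image of a subset of a ball of radius $r_l$ in $\mathbf R^d$ under a map with $\|\phi(z)-\phi(z')\|^2\le|z-z'|$, and $\sum r_l^d\le v$.

LEMMA 1. *Let $K\subset AV$ be $(P,v)$-small and let $N\ge C(A,v)P$. Then $e_N(K^c)\le C_0v^{1/(2d)}N^{-\alpha}$. Every $f\in K^c$ is within the same distance of a combination of $N$ elements of $K$ with mass $\le1$.*

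*Proof.* The set $K_l$ is covered by $C_0(1+(r_l/t)^d)$ sets of diameter $\sqrt t$. Hence $\varepsilon_N(K)\le C_0(v/N)^{1/(2d)}$ for $N\ge C_0P$, and (A) gives the second claim.

Pick $\phi_l\in K_l$ and let $K':=\bigcup(K_l-\phi_l)$. All the translates with $r_l\le t$ lie in the ball of radius $\sqrt{2t}$ about $0$. So $K'$ satisfies the same estimate for every $N$, and (B) applies to it. By rounding coefficients, we can cover $\{\phi_l\}^c$ by $C^P$ translates of $v^{1/(2d)}V$. It remains to use $K^c\subset(K')^c+\{\phi_l\}^c$ and $e_N(V)\le C_0N^{-\alpha}$. ∎

## 3

For a finite signed measure $\lambda$ on $\mathbf R^d$, let

$$T\lambda(x,y):=\int\sigma(y-a\cdot x-b)\,d\lambda(a,b).$$

Since $\sigma_{-\omega}=1-\sigma_\omega$ a.e., every net is the sum of a function of $x$ and some $T\lambda$ with finitely supported $\lambda$. We call $\lambda$ its *coefficient measure*.

Let $Rg(a,b):=\int g(x,a\cdot x+b)\,dx$ be the Radon transform. Denote by $\xi=(\xi',\tau)$ the variable dual to $(a,b)$, and by $\tilde g$ the Fourier transform of $g$ in $y$. Then $\widehat{Rg}(\tau x,\tau)=(2\pi/|\tau|)^{d-1}\tilde g(x,\tau)$, and the formula

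$$\widehat{Wg}(\tau x,\tau):=(2\pi/|\tau|)^{(d-1)/2}\,\tilde g(x,\tau)$$

defines a unitary operator $W$ on $L_2(\mathbf R^d)$. It is $R$ followed by a fractional derivative in $b$.

An *admissible map* is an affine bijection $\Theta(x,y)=(Ax,\,ty+l(x))$, with $A,l$ affine and $t>0$. Its *size* is $s=t|\det A|$. It acts affinely on the hyperplanes $z$, with Jacobian

$$s^d|\det A|^{-d-1}.\tag{3}$$

We denote this action by $\Theta$ too. It takes lines $a=\mathrm{const}$ to such lines, so $W(g\circ\Theta^{-1})$ is a constant multiple of $(Wg)\circ\Theta^{-1}$ (compare [4]). Since $W$ is unitary, for every measurable set $E$,

$$\|W(g\circ\Theta^{-1})\|^2_{L_2(\Theta E)}=s\,\|Wg\|^2_{L_2(E)}.\tag{4}$$

Fix $0<\beta<1/8$, and let $Q:=[0,1]^d$, $Q_\beta:=[\beta,1-\beta]^d$. Fix smooth functions $\theta,\theta^+,\zeta$ with values in $[0,1]$. Here $\theta,\theta^+$ have compact support in $\mathbf R^{d-1}$, $\theta=1$ near $0$, and $\theta^+=1$ near $\operatorname{supp}\theta$. The function $\zeta$ is even, equals $0$ on $[-1,1]$, and equals $1$ outside $[-2,2]$. In §§3 and 4 we assume that

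$$K_0:=\{(x,a\cdot x+b):x\in\operatorname{supp}\theta^+,\ (a,b)\in Q\}\subset D.\tag{5}$$

Let $S$ be the smoothed step with $S(-\infty)=0$ and $\widehat{S'}=1-\zeta$. For $\Lambda\ge1$ put

$$T^{\rm lo}\lambda:=\int S(\Lambda(y-a\cdot x-b))\,d\lambda,\qquad T^{\rm hi}\lambda:=T\lambda-T^{\rm lo}\lambda,$$

$$q(\xi):=\theta(\xi'/\tau)\zeta(\tau/\Lambda),\qquad r(\tau):=(2\pi/|\tau|)^{(d-1)/2}(i\tau)^{-1},\qquad p:=qr.$$

Writing $\operatorname{Op}$ for Fourier multipliers, we have

$$W(\theta\,T^{\rm hi}\lambda)=\operatorname{Op}(p)\lambda.\tag{6}$$

Thus a cylinder sees only a cone of frequencies of $\lambda$, as in tomography with limited data [12]. We write $\|F\|_{[\tau_1,\tau_2]}$ for the norm of the part of $F$ with spectrum in $\tau_1\le|\tau|\le\tau_2$.

The coefficients of a net can be arbitrarily large, but in a weak norm they are polynomially bounded.

LEMMA 2. *Let $\Xi(\omega)$ be an odd Lipschitz function that vanishes whenever the hyperplane $\omega$ misses $K_0$. Then for $g=\sum_{l=1}^nc_l\sigma_{\omega_l}$,*

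$$\Big|\sum c_l\Xi(\omega_l)\Big|\le Cn^2\|\Xi\|_{\rm Lip}\|g\|_{L_1(D)}.$$

*Proof.* Using an even partition of unity and a rigid motion, we may assume that $D$ contains a box $J\times[-2t,2t]$, and that all hyperplanes in $\operatorname{supp}\Xi$ satisfy $|y|<t$ over $J$. Orient the non-vertical steps upward, which leaves the products $c_l\Xi(\omega_l)$ unchanged. Let $z_l=(a_l,b_l)$ be their hyperplanes and $y_l(x):=a_l\cdot x+b_l$.

The set of $x\in J$ with $|a\cdot x+b|<\varepsilon|(a,b)|$ has measure $\le C\varepsilon$. Hence on at least half of $J$ we have $|y_l-y_{l'}|\ge cn^{-2}|z_l-z_{l'}|$ for all $l,l'$. For such $x$ there is a function $\psi$, supported in $[-2t,2t]$, with $\psi(y_l)=\Xi(\omega_l)$ and $|\psi'|\le Cn^2\|\Xi\|_{\rm Lip}$. Then $\sum c_l\Xi(\omega_l)=-\int g(x,y)\psi'(y)\,dy$. Estimate this integral and average over $x$. ∎

The next lemma says that, at high frequencies, cutting the coefficients of a net amounts to cutting its transform.

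LEMMA 3. *Fix $\delta,K>0$. Let $g$ be a net with $\|g\|_{L_2(D)}\le K$ that has at most $Kn$ terms or has mass $\le2$. Let $\lambda$ be its coefficient measure and $F:=W(1_Dg)$. Let $0\le\chi\le1$ be supported in $Q_\beta$, with $|\partial^\gamma\chi|\le C_\gamma w^{-|\gamma|}$ for all $\gamma$, where $w\le1$ and $n^\delta/w\le\Lambda\le n$. Put $G:=\operatorname{Op}(p)(\chi\lambda)$. Then, with $\Delta:=C(n^{-\delta}\|F\|+n^{-2})$,*

$$\|G-\operatorname{Op}(q)(\chi F)\|\le\Delta,\qquad \|G\|_{[\tau_1,\tau_2]}\le\|F\|_{[\tau_1/2,2\tau_2]}+\Delta,\tag{7}$$

$$\Big|\int\psi\chi\,d\lambda\Big|\le Cn^3\|\psi\|_{{\rm Lip}(Q_\beta)},\qquad |G(z)|\le Cn^{-2}(1+|z|)^{-2d}\quad(z\notin Q).\tag{8}$$

*Proof.* Fix a smooth $\chi^0$, supported inside $Q$ and equal to $1$ on $Q_{\beta/4}$, and put $\lambda^0:=\chi^0\lambda$. By Lemma 2, or trivially if the mass is $\le2$,

$$\Big|\int\psi\,d\lambda^0\Big|\le Cn^2\|\psi\|_{\rm Lip}.\tag{9}$$

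This gives the first part of (8). The second follows because the kernel of $\operatorname{Op}(p)$ and its gradient are $O((\Lambda|z|)^{-l})$ for $|z|\ge\beta$ and every $l$.

Consider

$$Z:=\partial_bR(\theta^+1_Dg)-\partial_bR(\theta^+T\lambda^0).$$

By (5), inside $Q$ we have $Z=\sum c_l(1-\chi^0(\omega_l))\,\partial_bR(\theta^+\sigma_{\omega_l})$, where $\chi^0$ is regarded as an even function of $\omega$. Now $R(\theta^+\sigma_\omega)(z)$ is the integral of $\theta^+$ over the set where an affine function of $x$ is nonnegative. It is smooth in $(z,\omega)$ when that function is not identically zero, that is, when the two hyperplanes differ. Its $b$-derivative is odd in $\omega$ and vanishes if $\omega$ misses $K_0$. So, as in (9), each derivative of $Z$ is $O(n^2)$ on $Q_{\beta/2}$. Also, by (9), for each $a$ the distribution $Z(a,\cdot)$ has norm $O(n^2)$ on the Lipschitz functions of $b\in\mathbf R$.

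Apply to $Z$, in the variable $b$, the multiplier $\zeta(4\tau/\Lambda)|\tau/2\pi|^{d-1}$. It vanishes for $|\tau|\le\Lambda/4$. Its kernel and the derivative of its kernel are $O((\Lambda|b|)^{-l})$ for $|b|\ge\beta/4$. Split $Z$ by a fixed smooth cutoff in $b$, supported in $[\beta/2,1-\beta/2]$ and equal to $1$ on $[3\beta/4,1-3\beta/4]$. The two bounds on $Z$ show that the result is $O(n^{-l})$ on $Q_\beta$, for every $l$. On the other hand, the result equals

$$\operatorname{Op}(q^+/r)F-\operatorname{Op}(q^+)\lambda^0,\qquad q^+(\xi):=\theta^+(\xi'/\tau)\zeta(4\tau/\Lambda).$$

Since $\chi\lambda=\chi\lambda^0$, we obtain, in $L_2$,

$$G=\operatorname{Op}(p)\chi\operatorname{Op}(q^+/r)F+\operatorname{Op}(p)\chi\operatorname{Op}(1-q^+)\lambda^0+O(n^{-2}).\tag{10}$$

Change the variable $z$ to $z/w$ and use the standard symbol calculus [6, §18.1]. The symbols $\chi,q,q^+$ are now bounded in the class $S^0$. Apart from reciprocal scalar factors, $p$ and $q^+/r$ are bounded in $S^{-(d+1)/2}$ and $S^{(d+1)/2}$. Both $p$ and $q$ vanish for $|\xi|<n^\delta$.

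Since $pq^+/r=q$, the operator $\operatorname{Op}(p)\chi\operatorname{Op}(q^+/r)-\operatorname{Op}(q)\chi$ has order $-1$ uniformly. Its range has spectrum in $|\xi|\ge n^\delta$, so its norm on $L_2$ is $O(n^{-\delta})$. The supports of $p$ and $1-q^+$ are disjoint, so the second operator in (10) is uniformly of every negative order. In the same way, its norm from any Sobolev space to $L_2$ is $O(n^{-l})$ for every $l$. Together with (9), this proves the first inequality in (7).

For the second, take a smooth cutoff $u(\tau)$ between the two bands, with $0\le u\le1$ and $|u^{(l)}|\le C_l|\tau|^{-l}$. The symbol $uq$ is $O(n^{-\delta})$ in $S^1$. Hence the commutator of $\operatorname{Op}(uq)$ with $\chi$ has norm $O(n^{-\delta})$, and $\|\operatorname{Op}(uq)(\chi F)\|\le\|\operatorname{Op}(u)F\|+Cn^{-\delta}\|F\|$. ∎

## 4

For a measure with few atoms, the frequencies in the visible cone control the others. Let $\phi\ge0$ be smooth and supported in $[-1,1]^d$, with $\sum_{j\in\mathbf Z^d}\phi(\cdot-j)=1$. For a finitely supported $\lambda$, put $\lambda_j:=\phi(\Lambda\,\cdot-j)\lambda$. Let $n_j$ be the number of atoms of $\lambda_j$, and let

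$$B_j:=\sup_\xi\,(1+|\xi|/\Lambda)^{-2}|\hat\lambda_j(\xi)|,\qquad \|B\|_{2/3}:=\Big(\sum B_j^{2/3}\Big)^{3/2}.$$

The exponent $2/3$ is the one that occurs for step functions with free knots [10].

LEMMA 4. *If $G=\operatorname{Op}(p)\lambda$ and $1\le t_1\le t_2$, then*

$$\Lambda^{-1/2}\|B\|_{2/3}\le C\Big(t_1\#\{j:n_j>0\}+t_2^{-1}\sum n_j^2\Big)\|G\|+C\Big(\sum n_j\Big)\|G\|_{[t_1\Lambda/2,\,4t_2\Lambda]}.$$

*In particular, $\|B\|_{2/3}\le C\Lambda^{1/2}\|G\|\sum n_j$.*

*Proof.* Dilating $z$ and $y$ by $\Lambda$ multiplies $\|G\|$ by $\Lambda^{1/2}$, so we may take $\Lambda=1$. We start from an inequality of Turán's type:

$$|\hat\lambda_j(\xi)|^2\le\sum_{0<|l|<2n_j}|\hat\lambda_j(\xi+lu)|^2,\qquad \xi,u\in\mathbf R^d.\tag{11}$$

Indeed, the matrix $X=[\hat\lambda_j(\xi+(l-l')u)]$ of order $2n_j$ has rank $\le n_j$. So (11) follows from the familiar bound $|\operatorname{tr}X|^2\le\operatorname{rank}X\cdot\sum|X_{ll'}|^2$ (compare [1]).

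Let $\Gamma$ be the ball of radius $2c\le1/4$ about $(0,1)$, so small that $\theta(\xi'/\tau)=1$ near it. For dyadic $t\ge4$, let $\Gamma_t$ be the part of the double cone $\mathbf R\Gamma$ where $t\le|\tau|<2t$. Put $U:=U_0(1+|\xi|)$, with a large constant $U_0$. Average (11) over the ball $|u-(0,U)|\le cU$, on which $\xi+lu\in lU\Gamma$. A point of $\Gamma_t$ lies in $O(t/U)$ of the sets $lU\Gamma$, all with $|l|U\asymp t$. Therefore

$$|\hat\lambda_j(\xi)|^2\le\frac CU\sum_{t\le4n_jU}t^{1-d}\int_{\Gamma_t}|\hat\lambda_j|^2.\tag{12}$$

Take smooth cutoffs $\pi_t=\pi_1(\cdot/t)$, equal to $1$ near $\overline{\Gamma_t}$ and supported where $q=1$ and $t/2\le|\tau|\le4t$. Put

$$E_{j,t}:=t^{-(d+1)/2}\|\phi(\cdot-j)\operatorname{Op}(\pi_t)\lambda\|,\qquad\text{so that}\quad\sum_jE_{j,t}^2\le C\|G\|_{[t/2,4t]}^2.$$

For $\xi\in\Gamma_t$, all Schwartz seminorms of $\hat\phi(\xi-\cdot)(1-\pi_t)$ are $O(t^{-l})$, for every $l$. Hence, on $\Gamma_t$, the Fourier transform of $\phi(\cdot-j)\operatorname{Op}(1-\pi_t)\lambda$ is $O(t^{-l}B_j^*)$, where

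$$B_j^*:=\sum_{j'}(1+|j-j'|)^{-2d}B_{j'}.$$

Thus the integral in (12) is at most $Ct^{d+1}E_{j,t}^2+Ct^{-1}(B_j^*)^2$. For $t\le4n_jU$ we have $t\le16U^2\min(t,n_j^2/t)$. It follows that

$$B_j\le CU_0^2\Big(\sum_t\min(t,n_j^2/t)^2E_{j,t}^2\Big)^{1/2}+CU_0^{-1/2}B_j^*,$$

with $C$ independent of $U_0$. Since $\|B^*\|_{2/3}\le C\|B\|_{2/3}<\infty$, the last term can be absorbed if $U_0$ is large. Finally, bound the minimum by $t_1$, $n_j$ and $n_j^2/t_2$ in the ranges $t<t_1$, $t_1\le t\le t_2$ and $t>t_2$, respectively. Hölder's inequality $\|(a_jb_j)\|_{2/3}\le\|a\|_1\|b\|_2$ completes the proof. ∎

*Proof that $\kappa(D)>0$.* An affine change of $D$ gives (5). Take $\Lambda\asymp n^{1/d}$ so that $Q_{2\beta}$ contains $N\ge2^{d+1}n$ points of $\Lambda^{-1}\mathbf Z^d$. Let $\nu$ be the uniform probability measure on them, so that $T\nu\in V$. Let $g$ be an $n$-term net with $\|T\nu-g\|_{L_2(D)}\le1$, and let $\lambda$ be the coefficient measure of $T\nu-g$.

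Fix $\chi$ equal to $1$ on $Q_{2\beta}$. At least $N/2$ of the pieces $(\chi\lambda)_j$ are single atoms of mass $1/N$, so $\|B\|_{2/3}\ge cN^{1/2}$. Lemmas 4 and 3 now give

$$cn^{-\alpha}\le\|G\|\le C\|T\nu-g\|_{L_2(D)}+Cn^{-2}.\qquad∎$$

Next we choose the cut so that the low frequencies can be restored at little cost.

LEMMA 5. *Fix $K,\varrho,\eta_1>0$. There is a $\delta>0$ with the following property for all large $n$. If $g$ has at most $Kn$ terms and $\|g\|_{L_2(D)}\le Kn^{-\alpha}$, then $\chi,w,\Lambda$ in Lemma 3 can be chosen so that:*

*(a) $\chi=1$ on $Q_{2\beta}$, except on $o(n)$ cubes of total volume $o(1)$;*

*(b) on the cylinder $|x|\le\varrho$ we have $T^{\rm lo}(\chi\lambda)=T\mu_0+\mathrm E(g^*)$, where $\mu_0$ has total variation $\le1/n$, and $g^*$ is a random net with at most $\eta_1n$ terms, mass $\le n^2$, and variance $\le\eta_1n^{-2\alpha}$ in $L_2$ of the cylinder.*

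*Proof.* Let $P$ be a large integer, and consider the numbers $L=n^{(8d)^{-l}}$, $l=1,\dots,P$. For large $n$, the corresponding bands $n^{1/d}[L^{1/2}/4,\,8L^{2d+1}]$ are disjoint. Choose $L$ so that $F$ has norm $\le P^{-1/2}\|F\|$ in its band. Put

$$\Lambda:=n^{1/d}/L,\qquad w:=L/\Lambda,\qquad \delta:=(8d)^{-P}.$$

Divide $\mathbf R^d$ into cubes of side $w$. Call a cube *crowded* if it contains more than $L^{2d+1}$ atoms of $\lambda$. There are at most $KnL^{-2d-1}$ crowded cubes, of total volume $\le K/L$. By mollifying an indicator at scale $w$, we get a $\chi$ as in Lemma 3 that vanishes on them and equals $1$ on $Q_{2\beta}$ outside their $Cw$-neighborhood. This gives (a).

Apply Lemma 4 to $\chi\lambda$, with $t_1=L^{3/2}$ and $t_2=L^{2d+2}$. Here $\sum n_j\le Cn$, $n_j\le CL^{2d+1}$, and at most $C\Lambda^d\le Cn/L^2$ of the $n_j$ are nonzero. By (7),

$$\Lambda^{-1/2}\|B\|_{2/3}\le(CP^{-1/2}+o(1))\,n^{1-\alpha},\tag{13}$$

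with $C$ independent of $P$.

We now use the fact that low frequencies need only few directions (compare [11]). Dilate $z$ and $y$ by $\Lambda$. Let $\hat\Phi(\xi)=(1-\zeta(\tau))\gamma(\xi')$, where $\gamma$ is smooth and even, equals $1$ for $|\xi'|\le2\varrho$, and vanishes for $|\xi'|\ge3\varrho$. Let $\mu$ be the measure that lives on the lines $a\in\varrho^{-1}\mathbf Z^{d-1}$ and has density $\varrho^{1-d}\,\Phi*(\chi\lambda)$ on them. By Poisson's formula,

$$\hat\mu(\tau x,\tau)=(1-\zeta(\tau))\,\widehat{\chi\lambda}(\tau x,\tau),\qquad |x|\le\varrho.$$

So $T\mu=T^{\rm lo}(\chi\lambda)$ on the cylinder.

Cut the lines into unit segments $I$. The masses $m_I:=|\mu|(I)$ satisfy $m_I\le C_l\sum_j(1+\operatorname{dist}(I,j))^{-l}B_j$ for every $l$. Hence $\Sigma:=\sum m_I^{2/3}\le C\|B\|_{2/3}^{2/3}$. Let $\mu_0$ be the part of $\mu$ on the segments that miss $\Lambda Q$. By (13), its total variation is $O(n^{-l})$ for every $l$.

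For each of the $O(\Lambda^d)=o(n)$ remaining segments, let $N_I:=\lceil\eta_1n\,m_I^{2/3}/(4\Sigma)\rceil$. Divide the positive and the negative part of $\mu|_I$ into $N_I$ consecutive pieces of equal mass. As in [8], replace each piece independently by one atom of the same signed mass, placed at random according to that piece. This defines $g^*$, with the required expectation, number of terms and mass.

The error due to $I$ is at most $m_I/N_I$, and it vanishes outside a slab of height $1$. Undoing the dilation, we find

$$\operatorname{var}(g^*)\le C\Lambda^{-1}\sum(m_I/N_I)^2\le C\Lambda^{-1}\|B\|_{2/3}^2(\eta_1n)^{-2}.$$

By (13), this is at most $\eta_1n^{-2\alpha}$ if first $P$ and then $n$ are taken large. ∎

## 5

*Proof of Theorem 2.* Put $m:=m_D=m_{D'}$ and $v:=\eta^{4d}$. We fix all geometric data first, then a large $n$, and then let $k\to\infty$. Throughout, $N:=kn$, and $o(\cdot)$ refers to $n\to\infty$, uniformly in large $k$.

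*The cells.* By compactness, there are disjoint open sets $\mathcal C_1,\dots,\mathcal C_{\ell_0}$ of positive measure that exhaust $\mathcal C$ up to an $m$-null set and have the following property. For some convex body $J_\ell$ of volume $1$, with $0$ in its interior, every shape in $\mathcal C_\ell$ has a representative between $(1-\eta)J_\ell$ and $(1+\eta)J_\ell$. A hyperplane has *type* $\ell$ if the shape of its section is in $\mathcal C_\ell$. Sections depend continuously on $z$, so each type forms an open set. Almost every $z$ in $\Omega_D$ or $\Omega_{D'}$ has a type. For type $\ell$ we use cutoffs with $\theta=1$ on $J_\ell$ and $\operatorname{supp}\theta^+\subset(1+\eta)J_\ell$.

Choose finitely many small non-overlapping closed cubes $B\subset\Omega_D$, each of a single type $\ell$, and affine maps $A_B$ such that

$$J_D(z)\subset A_BJ_\ell,\qquad|\det A_B|\le(1+C_0\eta)|J_D(z)|\tag{14}$$

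for all $z$ in a neighborhood of $B$. We take enough cubes that the steps whose hyperplanes lie outside them form a $(C,v/8)$-small set. This is possible because the squared distance between the upward steps at $z$ and $z'$ is at most $C_0|z-z'|$. The nearly vertical hyperplanes occupy arbitrarily little volume in the other coordinate charts, and the rest of $\Omega_D$ is bounded and Jordan measurable. Steps whose hyperplanes miss $D$ are constants.

In the same way, choose cubes $B\subset\Omega_{D'}$ that carry at least the fraction $1-\eta$ of each $m(\mathcal C_\ell)$, with

$$A_B((1+\eta)J_\ell)\subset J_{D'}(z),\qquad|\det A_B|\ge(1-C_0\eta)|J_{D'}(z)|,\qquad z\in B.\tag{15}$$

For given $B$ and $s$, consider the admissible maps $\Theta$ of size $s$ with $A=A_B$. The sets $\Theta Q$ are the translates of one parallelepiped. Tile $\mathbf R^d$ by such translates, and call the tiles that lie in $B$ *cells*. The set $\Theta Q_{2\beta}$ is the *core* of the cell $\Theta Q$. By (3), the number of cells in $B$ is asymptotic to $s^{-d}|B||\det A_B|^{d+1}$ as $s\to0$.

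For $D'$ we fix a small size $s'$ and denote the cells by $\Theta_j'Q$, $j=1,\dots,j_0$. By (15), each domain $(\Theta_j')^{-1}D'$ satisfies (5). For $D$ we take the size

$$s:=(1+C_0\eta)\,s'k^{-1/d}.$$

Since $m_D=m_{D'}$, it follows from (14) and (15) that $D$ has at most $k$ times as many cells of each type as $D'$.

*Distribution of the cells.* Suppose that the cells of $D$ carry nonnegative weights with sum $\le1+\eta$. Discard those of weight $>\eta/(\ell_0k)$; there are at most $2\ell_0k/\eta$ of them. Arrange the remaining cells of each type by decreasing weight, and deal them cyclically into $k$ groups. Each group then has weight at most

$$t_k:=(1+2\eta)/k.$$

The cells of group $i$ can be matched with distinct cells of $D'$ of the same types. Denote by $\Theta_{ij}Q$ the one matched with $\Theta_j'Q$. Sums over $i,j$ will run over the matched pairs. Note that

$$t_k\sqrt{ks/s'}\le(1+C_0\eta)k^{-\alpha}.\tag{16}$$

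Let $K_1$ consist of the steps whose hyperplanes are not in the core of a retained cell. Then $K_1$ is $(Ck,v/2)$-small if $\beta$ and $s'$ are small and $k$ is large. Indeed, the rims of the cells contribute $C\beta$ to the sum $\sum r_l^d$. The discarded cells contribute $C\ell_0s'^d/\eta$, and the untiled parts of the cubes contribute $Cs$. These three constants $C$ do not depend on $\beta$ or $s'$.

*The high frequencies.* Let $u_1,\dots,u_k$ be nets with $\|u_i\|_{L_2(D')}\le Cn^{-\alpha}$, each with at most $Cn$ terms or with mass $\le2$. Let $\lambda_{ij}$ be the coefficient measure of $u_i\circ\Theta_j'$, and let $F_{ij}:=W((1_{D'}u_i)\circ\Theta_j')$. Take $\chi_{ij},\Lambda_{ij}$ as in Lemma 3, with the corresponding symbols $q_{ij}$. Once these are fixed, the formula

$$\mathcal S(u_1,\dots,u_k):=\sum_{i,j}\Big(W^{-1}\big[1_Q\operatorname{Op}(q_{ij})(\chi_{ij}F_{ij})\big]\Big)\circ\Theta_{ij}^{-1}$$

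defines a linear operator from $L_2(D')^k$ to $L_2(\mathbf R^d)$. The cells do not overlap. So by (4) the summands are orthogonal, and $s'\sum_j\|F_{ij}\|^2_{L_2(Q)}\le\|u_i\|^2_{L_2(D')}$. Hence

$$\|\mathcal S\|\le\sqrt{s/s'}.\tag{17}$$

We claim that

$$\Big\|\sum_{i,j}T^{\rm hi}(\chi_{ij}\lambda_{ij})\circ\Theta_{ij}^{-1}-\mathcal S(u_1,\dots,u_k)\Big\|_{L_2(D)}=\sqrt{ks}\;o(n^{-\alpha}).\tag{18}$$

First, we may replace $T^{\rm hi}$ by $\theta T^{\rm hi}$. Indeed, by (14), a point of $D$ at which the transplanted $\theta$ differs from $1$ has vertical distance $\ge c$ from all hyperplanes of the cell. The function $\sigma-S$ and its derivative decrease rapidly. So, by (8), the summand is $O(n^4(s/\Lambda_{ij})^l)$ at that point for every $l$, and the total change is $O(n^{-2})$.

Now use (6), and split each $G_{ij}:=\operatorname{Op}(q_{ij}r)(\chi_{ij}\lambda_{ij})$ into its parts inside and outside $Q$. By (7) and orthogonality, the inner parts give $\mathcal S(u_1,\dots,u_k)$ with the error stated in (18). By (8) and (4), the $W$-transform of the remaining sum is bounded by

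$$Cs^{(1-d)/2}n^{-2}\sum_{i,j}(1+|z-z_{ij}|/s)^{-2d},$$

where the centers $z_{ij}$ of the cells are $cs$-separated. The last sum is bounded in $L_\infty$ and in $L_1$, and $s^{(1-d)/2}\asymp\sqrt{ks}$. This proves (18).

*Proof of (1).* By Makovoz's estimate, at the cost of an error $C_0\eta N^{-\alpha}$ we may assume that $f\in V_D$ is a net of mass $\le1$ with at most $N/\eta^2$ terms. Give each cell a weight equal to the mass of the terms in its core plus $\eta^3/N$ times their number. Distribute the cells as above. Orienting the steps upward, we get

$$f=c_f+f_0+t_k\sum_{i,j}(T\nu_{ij})\circ\Theta_{ij}^{-1},\tag{19}$$

where $c_f$ is a constant with $|c_f|\le1$, $f_0\in K_1^c$, and the measures $\nu_{ij}$ live on $Q_{2\beta}$. The nets

$$f_i:=\sum_j(T\nu_{ij})\circ(\Theta_j')^{-1},\qquad i=1,\dots,k,$$

have mass $\le1$ and at most $Cn$ terms.

Since $V_{D'}$ is compact, we can choose $n$-term nets $g_i$ from a fixed finite list so that $u_i:=f_i-g_i$ satisfies

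$$\|u_i\|_{L_2(D')}\le\rho_n(D')+\eta n^{-\alpha}.$$

The masses of the $g_i$ are therefore bounded independently of $f$ and $k$. On $Q_\beta$ we have $\lambda_{ij}=\nu_{ij}-\gamma_{ij}$, where $\gamma_{ij}$ comes from $g_i$. For each $i$, the measures $\gamma_{ij}$ have at most $n$ atoms in all.

Choose $\chi_{ij},\Lambda_{ij}$ by Lemma 5, with $\varrho$ so large that every $\Theta_{ij}^{-1}D$ lies in the cylinder $|x|\le\varrho$. In (19), substitute

$$T\nu_{ij}=T(\chi_{ij}\gamma_{ij})+T^{\rm hi}(\chi_{ij}\lambda_{ij})+T^{\rm lo}(\chi_{ij}\lambda_{ij})+T((1-\chi_{ij})\nu_{ij}).$$

The first terms form a net with at most $N$ terms, which we keep, together with $c_f$.

We drop the second terms. By (16)–(18), the error is at most $(n^\alpha\rho_n(D')+C_0\eta)N^{-\alpha}$.

In the third terms, we replace the expectations by independent random nets $g_{ij}^*$. They have at most $j_0\eta_1N$ terms in all, and the total variance is at most $t_k^2skj_0\eta_1n^{-2\alpha}\le C\eta_1N^{-2\alpha}$. For small $\eta_1$, some realization has at most $\eta N$ terms and error $\le\eta N^{-\alpha}$. The measures $\mu_0$ contribute an element of $(C/n)V_D$, which $\eta N$ steps approximate with error $o(1)N^{-\alpha}$.

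By Lemma 5(a), the fourth terms together with $f_0$ belong to $K_2^c$, where $K_2$ is a $(k\cdot o(n),v)$-small set of steps. By Lemma 1, $\eta N$ steps approximate them with error $C_0\eta^2(\eta N)^{-\alpha}\le C_0\eta N^{-\alpha}$.

Altogether we have used at most $(1+C_0\eta)N$ steps. Since $kt_k\le2$, their mass is bounded independently of $f$ and $k$. Letting $k\to\infty$ and using the monotonicity of $\rho_N^M$ in $N$, we obtain (1).

*Proof of (2).* It suffices to cover the nets $f$ of mass $\le1$. This time the weight of a cell is the mass in its core, rounded up to a multiple of $\eta/(kj_0)$. There are at most $C^k\le2^{\eta N}$ possible systems of weights. Fix one, and with it the distribution of the cells. For all $i,j$, use $\Lambda=n^{1/(2d)}$ and one fixed $\chi$ equal to $1$ on $Q_{2\beta}$. Let

$$f^{\rm hi}:=t_k\sum_{i,j}(T^{\rm hi}\nu_{ij})\circ\Theta_{ij}^{-1}.$$

By (19), $f-f^{\rm hi}\in2(K_1\cup K_3)^c$, where $K_3\subset\|S'\|_1V_D$ consists of the smoothed steps $S(\Lambda(y-a\cdot x-b))\circ\Theta_{ij}^{-1}$, $z=(a,b)\in Q$. Within one cell their squared distances are at most $Cs\Lambda|z-z'|^2$. Dividing $Q$ into cubes of side about $n^{-3/(4d)}$, we see that $K_3$ is $(Ckn^{3/4},Cn^{-1/4})$-small. By Lemma 1, the functions $f-f^{\rm hi}$ are covered by $2^{\eta N}$ balls of radius $C_0\eta N^{-\alpha}$.

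Cover $V_{D'}$ by $2^n$ balls of radius $e_n(D')$. Divide the nets $f$ into $2^N$ classes, according to the balls that contain $f_1,\dots,f_k$. Fix $\bar f$ in one class, and for any $f$ in that class put $u_i:=f_i-\bar f_i$. Then $(u_1,\dots,u_k)$ lies in a fixed ball of radius $\sqrt k\,e_n(D')$. By (18),

$$\|f^{\rm hi}-\bar f^{\rm hi}-t_k\mathcal S(u_1,\dots,u_k)\|_{L_2(D)}=o(1)N^{-\alpha}.$$

By (16) and (17), the functions $f^{\rm hi}$ of the class lie in one ball of radius $(n^\alpha e_n(D')+C_0\eta)N^{-\alpha}$. Thus $2^{(1+2\eta)N}$ balls of such a radius cover $V_D$, and (2) follows. ∎

The proof does not give the numerical values of $\kappa$ and $h$. Nor does it show that $n^\alpha\rho_n^M$ converges for a fixed $M$, such as $M=1$, because restoring the low frequencies increases the mass. For $d\ge3$, the volume of $D$ no longer determines $m_D$: by Schneider's inequality [13], ellipsoids are the only convex bodies of given volume that maximize its total mass. We do not know whether they also maximize $\kappa(D)$.
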